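\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Near-optimal observers for switched differential-algebraic equations
with bounded errors and known switching}
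\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
State estimation is studied for switched linear differential-algebraic equations (DAEs) with regular modes and a switching signal that is known in advance. At each switching time, the estimator receives local estimates extracted from the smooth and the impulsive part of the output. Their errors, and a disturbance of the differential part, obey arbitrary prescribed time-varying bounds. We show that a system copy, reset by a linear function of the latest local estimates, comes within the factor $(2n+1)^2+1$ of the smallest worst-case error attainable from these data, where $n$ is the state dimension. This holds at all times and in all directions at once, without any observability, dwell-time or uniformity assumption. The observer converges whenever some estimator using these data does, and we characterize the bounds for which this happens. As a consequence, the convergence result of Tanwani and Trenn extends from persistent determinability to detectability on half-lines, and from relative errors to absolute errors and disturbances. The gains come from a fixed point argument and are not given in closed form. In general, no linear estimator achieves a factor below $\sqrt n/4$.
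\end{abstract}
\end{frontmatter}

\section{Introduction}

Circuits with ideal switches, and other systems whose constraints change abruptly, are naturally described by switched differential-algebraic equations (DAEs). This article deals with the system
\begin{equation}\label{eq:sys}
\begin{aligned}
E_\sigma\dot x&=A_\sigma x+B_\sigma u+E_\sigma Gd,\\
y&=C_\sigma x,
\end{aligned}
\end{equation}
with state $x$ of dimension $n$, known input $u$, output $y$ and unknown disturbance $d$. The switching signal $\sigma$ is known in advance, and its switching times $t_0<t_1<\dots$ tend to infinity. We write $(E_k,A_k,B_k,C_k)$ for the mode on $[t_k,t_{k+1})$ and $\tau_k:=t_{k+1}-t_k$. Every pair $(E_k,A_k)$ is assumed to be regular, that is, $\det(sE_k-A_k)\not\equiv0$. The matrices and the durations need not be bounded in $k$.

An observer for \eqref{eq:sys} with $d=0$ was given by \citet{TT17}, following a design for switched ordinary differential equations (ODEs) by \citet{TSL13}. It consists of a system copy which is reset after local estimates have been collected over a window of switching intervals. Their main result (Theorem~3 there) assumes that windows on which the output determines the final state occur persistently. It states that there are tolerances $\varepsilon_k>0$ such that the observer converges if the $k$-th local estimate has relative error at most $\varepsilon_k$. In \citep{TT19}, determinability is relaxed to a uniform contraction of the solutions with zero output over successive windows.

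In these results the designer prescribes the accuracy, and the errors of the local estimates have to shrink along with the estimation error. For a given sensor, and especially for one that measures Dirac impulses, the accuracy is a datum and is limited in absolute terms. One then wants to know which accuracies allow convergence, and how much is lost by using a system copy with resets in place of an arbitrary estimator.

These questions belong to estimation under unknown but bounded errors \citep{Sch68,BR71,MV91}. Optimal estimates are obtained by propagating the set of states compatible with the data \citep{ST99}, but the complexity of this set grows with time. Estimators of fixed complexity use ellipsoids \citep{Sch68} or zonotopes \citep{Com15}. The Kalman filter is exponentially stable under uniform detectability and stabilizability \citep{AM81}; see \citep{TSSHP21} for more recent work on uniform detectability. Its loss against the worst-case optimum can be bounded by quantities computed from the problem at hand \citep{Mat98}. We are not aware of a published bound on the loss of an $n$-dimensional observer that depends on $n$ alone and holds for arbitrary time-varying data, even for ODEs. We prove such a bound and derive from it a necessary and sufficient condition for convergence.

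\section{Contribution and Layout}

We keep the system copy and the local estimates of \citet{TT17}, which are recalled in Section~\ref{sec:prelim}. The windows are dropped: the reset at $t_k$ is $\xi_k=L_k\widehat z_k$, where $\widehat z_k$ is the latest local estimate. The analysis has three parts.
\begin{itemize}
\item Section~\ref{sec:cond} introduces the set $\cS(t)$ of errors that can stay hidden behind the prescribed bounds. Theorem~\ref{thm:lower} shows that its radius $\rho(t)$ is a lower bound for every estimator, and that no estimator converges unless $\rho(t)\to0$.
\item Section~\ref{sec:rec} treats weighted least squares reconstruction on a finite horizon. Theorem~\ref{thm:finite} provides one choice of weights that is nearly optimal in the worst case at all steps simultaneously.
\item Section~\ref{sec:design} contains the main result, Theorem~\ref{thm:main}. There are gains for which the estimation error stays in $\big((2n+1)^2+1\big)\cS(t)$, so that $\rho(t)\to0$ is also sufficient for convergence. Corollary~\ref{cor:det} covers the systems of \citep{TT17,TT19}.
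\end{itemize}
Section~\ref{sec:limit} shows that the factor has to grow with $n$.

Besides the Kalman recursion and the classical lower bound of set-membership estimation, the proof adapts two ideas from elsewhere. Lemma~\ref{lem:abs} is a time-varying form of the inequality of \citet{BD87} between peak and RMS gains, and it is proved by their Hankel factorization combined with a change of clocks. Passing from a bound on the entrywise absolute value of a projection to a worst-case guarantee, by reweighting, is an idea from oblivious routing \citep{SRS18,GHRSS24}. There, several weightings are averaged. Averaging would increase the order of the observer, so we find a single weighting as a fixed point.

\section{Preliminaries}\label{sec:prelim}

Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ the induced matrix norm and $\|\cdot\|_F$ the Frobenius norm. A slash denotes vertical stacking.

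\subsection{Solutions of Switched DAEs}

For a regular pair $(E,A)$ there are invertible $S,T$ with $SET=\diag(I,N)$ and $SAT=\diag(J,I)$, where $N$ is nilpotent. Set
\[
\Pi:=T\diag(I,0)T^{-1},\quad A^\diff:=T\diag(J,0)T^{-1},\quad E^\imp:=T\diag(0,N)T^{-1},
\]
and let $\fC:=\im\Pi$ be the consistency space. An index $k$ refers to the pair $(E_k,A_k)$.

For $d=0$, solutions are piecewise smooth distributions, and they are uniquely determined by $u$ and $x(t_0^+)$ \citep{Tre09}. We write $x(t^\pm)$ for the one-sided values and $x[t]$ for the impulsive part at $t$. A solution of $E_\sigma\dot e=A_\sigma e$ evolves in $\fC_k$ according to $\dot e=A_k^\diff e$ on $(t_k,t_{k+1})$, and
\begin{equation}\label{eq:jump}
e(t_k^+)=\Pi_ke(t_k^-),\qquad e[t_k]=-\sum_{i=0}^{n-2}(E_k^\imp)^{i+1}e(t_k^-)\,\delta^{(i)}_{t_k};
\end{equation}
see \citep[Sec.~3]{TT17}.

The matrix function $G$ in \eqref{eq:sys} is locally integrable, with $\im G(t)\subseteq\fC_k$ on $(t_k,t_{k+1})$; the choice $G=0$ is allowed. The disturbance therefore enters only the ODE part of each mode. It may be any bounded measurable function, the ODE part being solved in the sense of Carath\'eodory.

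\subsection{System Copy and Local Estimates}

Let $\widehat x$ solve $E_\sigma\dot{\widehat x}=A_\sigma\widehat x+B_\sigma u$ from a fixed consistent initial value, except that $\widehat x(t_k^-)$ is replaced by $\widehat x(t_k^-)-\xi_k$ before the switch at $t_k$, $k\ge1$. The error $e:=\widehat x-x$ starts at some $e_0:=e(t_0^+)\in\fC_0$ and satisfies
\begin{equation}\label{eq:err}
\dot e=A_k^\diff e-Gd\ \text{ on }(t_k,t_{k+1}),\qquad e(t_k^+)=\Pi_k\big(e(t_k^-)-\xi_k\big).
\end{equation}
Its impulsive part is given by \eqref{eq:jump} with $e(t_k^-)-\xi_k$ in place of $e(t_k^-)$.

The output mismatch on $(t_{k-1},t_k]$, taken before the reset at $t_k$, carries information about the two vectors
\[
z_k^\diff:=H_k^\diff e(t_k^-),\qquad z_k^\imp:=H_k^\imp e(t_k^-).
\]
The rows of $H_k^\diff$ are an orthonormal basis of the row space of the observability matrix of $(A_{k-1}^\diff,C_{k-1}\Pi_{k-1})$. The matrix $H_k^\imp:=-[C_kE_k^\imp/\cdots/C_k(E_k^\imp)^{n-1}]$ yields the coefficients of the Dirac impulses in the mismatch. Without disturbance, both vectors vanish if, and only if, the mismatch vanishes on $(t_{k-1},t_k]$ \citep[Sec.~4.1]{TT17}.

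At time $t_k$, a local estimate $\widehat z_k=(\widehat z_k^\diff/\widehat z_k^\imp)$ becomes available. \citet{TT17} require, for $d=0$,
\begin{equation}\label{eq:EP}
|\widehat z_k^\diff-z_k^\diff|\le\varepsilon_k|H_k^\diff e(t_{k-1}^+)|,\qquad
|\widehat z_k^\imp-z_k^\imp|\le\varepsilon_k|z_k^\imp|.
\end{equation}
We return to \eqref{eq:EP} in Section~\ref{sec:design}. Until then, arbitrary numbers $\beta_k^\diff,\beta_k^\imp>0$ are given, and we write
\begin{equation}\label{eq:noise}
\widehat z_k^\bullet=z_k^\bullet+\beta_k^\bullet v_k^\bullet,\qquad\bullet\in\{\diff,\imp\}.
\end{equation}

\begin{Definition}[Perturbations and estimators]
A \emph{perturbation} is a collection $\omega=(e_0,d,(v_k^\bullet))$. Its size $\|\omega\|_\infty$ is the supremum of $|e_0|$, $\operatorname{ess\,sup}|d|$ and all $|v_k^\bullet|$. It is \emph{admissible} if $\|\omega\|_\infty\le1$. An \emph{estimator} is any rule which, at each time $t$, uses the $\widehat z_k$ with $t_k\le t$ to choose the resets and to produce an estimate of $x(t^+)$. It may depend on $u$, on the whole switching signal, and on all matrices and bounds. It is \emph{convergent} if its error tends to zero for each admissible perturbation.
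\end{Definition}

An estimator need not be linear, continuous or of finite memory, and its convergence need not be uniform in $\omega$.

Let $e^\circ(\cdot\,;\omega)$ and $\widehat z_k^\circ(\omega)$ be the error and the local estimates when no resets are applied. Both are linear in $\omega$. The effect of the resets in \eqref{eq:err} is additive and known. By induction on $k$, two perturbations with the same $\widehat z^\circ_1,\dots,\widehat z^\circ_k$ therefore generate the same $\widehat z_1,\dots,\widehat z_k$. So every estimator can be viewed as a rule that estimates $e^\circ(t^+)$ from the \emph{data} $\widehat z_k^\circ$, $t_k\le t$.

\section{Conditions for Estimation}\label{sec:cond}

\subsection{Errors that Remain Hidden}

We call $\omega$ \emph{hidden up to $t$} if $\widehat z_k^\circ(\omega)=0$ for all $t_k\le t$. For $t\in(t_k,t_{k+1}]$, let
\[
\cR_k(t):=\Big\{\int_{t_k}^t\me^{A_k^\diff(t-s)}G(s)d(s)\,\mathrm ds\ \Big|\ |d|\le1\text{ a.e.}\Big\}.
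\]
Starting from the unit ball $\cS(t_0^+)$ of $\fC_0$, define
\begin{equation}\label{eq:sets}
\begin{aligned}
\cS(t^-)&:=\me^{A_k^\diff(t-t_k)}\cS(t_k^+)+\cR_k(t),&&t\in(t_k,t_{k+1}],\ k\ge0,\\
\cQ_k&:=\big\{x\in\cS(t_k^-)\ \big|\ |H_k^\diff x|\le\beta_k^\diff,\ |H_k^\imp x|\le\beta_k^\imp\big\},&&k\ge1,\\
\cS(t_k^+)&:=\Pi_k\cQ_k,&&k\ge1,
\end{aligned}
\end{equation}
and $\cS(t^+):=\cS(t^-)$ between switching times. These sets are compact, convex and symmetric. They are quantitative counterparts of the undeterminable subspaces in \citep{TT17}. By \eqref{eq:err} and \eqref{eq:noise},
\[
\boxed{\cS(t^+)=\{e^\circ(t^+;\omega)\mid\omega\text{ is admissible and hidden up to }t\},}
\]
and $\cQ_k$ is the set of values $e^\circ(t_k^-;\omega)$ for admissible $\omega$ hidden up to $t_k$. We set
\[
\rho(t^\pm):=\max\{|x|\mid x\in\cS(t^\pm)\}.
\]

\begin{Theorem}[Limits of estimation]\label{thm:lower}
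Consider system \eqref{eq:sys} with local estimates \eqref{eq:noise}, and any estimator.
\begin{enumerate}
\item[(a)] For every $t$ and every seminorm $p$ on $\R^n$, the supremum over admissible perturbations of $p(\text{error at }t^+)$ is at least $\max_{x\in\cS(t^+)}p(x)$.
\item[(b)] If the estimator is convergent, then $\rho(t^+)\to0$ as $t\to\infty$.
\end{enumerate}
\end{Theorem}

Part (a) is classical \citep{MV91}. Part (b) needs a further argument, because the worst perturbation in (a) changes with $t$. Both proofs are in \ref{app:proofs}.

\subsection{Relation to Determinability and Detectability}

Consider two properties of the homogeneous system $E_\sigma\dot e=A_\sigma e$ with output $C_\sigma e$.
\begin{itemize}
\item[\bf(A-1)] There are indices $q_i<p_i$ with $q_i\to\infty$ such that every solution on $(t_{q_i},\infty)$ with zero output on $(t_{q_i},t_{p_i}]$ vanishes after $t_{p_i}$.
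\item[\bf(A-2)] For every $q$, every solution on $(t_q,\infty)$ with zero output satisfies $e(t^+)\to0$.
\end{itemize}
Property (A-1) is the persistent determinability assumed in \citep{TT17}, and it clearly implies (A-2). The uniform interval-detectability of \citep[Assumption~1]{TT19} also implies (A-2): under it, solutions with zero output contract by a fixed factor over each window, with uniformly bounded overshoot.

\begin{Proposition}\label{prop:det}
Property (A-2) holds if, and only if, there are positive numbers $g_k,\beta_k^\diff,\beta_k^\imp$ such that $\rho(t^+)\to0$ when $G=g_k\Pi_k$ on $(t_k,t_{k+1})$.
\end{Proposition}

The proof can be found in \ref{app:proofs}.

\subsection{An Illustrative Example}\label{sec:ex}

The following system is adapted from \citep[Example~2]{TT19}. Let $t_k=k$, $G=0$, and
\[
\begin{aligned}
k\text{ even}:&\quad 0=x_1,\quad\dot x_1=x_2,\quad\dot x_3=0,\quad y=x_2,\\
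k\text{ odd}:&\quad\dot x_1=x_3,\quad\dot x_2=0,\quad\dot x_3=0,\quad y=0.
\end{aligned}
\]
The output consists only of the impulses $y[t_{2i}]=-x_3\delta_{t_{2i}}$, $i\ge1$. Write $b_i:=\beta_{2i}^\imp$ and $b_i^*:=\min\{1,b_1,\dots,b_i\}$. Then $\cS(t_{2i}^+)=\{(0,0,s)\mid|s|\le b_i^*\}$, and $b_i^*\le\rho(t^+)\le\sqrt2\,b_i^*$ on $[t_{2i},t_{2i+2})$. Hence $\rho(t^+)\to0$ exactly when $\inf_ib_i=0$. Accurate measurements may thus be arbitrarily rare.

\section{Reconstruction on a Finite Horizon}\label{sec:rec}

We first study a recursion in which each step has a single source of uncertainty:
\begin{equation}\label{eq:disc}
\chi_0=\sB_0\omega_0,\qquad
\zeta_j=\sC_j\chi_{j-1}+\sD_j\omega_j,\qquad
\chi_j=\sA_j\chi_{j-1}+\sB_j\omega_j-K_j\zeta_j,
\end{equation}
for $1\le j\le m$. Here $\chi_j\in\R^n$ is the error, $\zeta_j$ is the measured residual and $K_j$ is the gain to be chosen. The dimensions of $\omega_j$ and $\zeta_j$ are arbitrary. Each $\sD_j$ has full row rank; a step without measurement corresponds to $\zeta_j$ of dimension zero. Let
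\[
\cX_j:=\{\chi_j\mid|\omega_i|\le1\text{ for all }i,\ \zeta_1=\dots=\zeta_j=0\}.
\]
This set does not depend on the gains.

\subsection{Reconstruction with Given Weights}

Fix positive weights $w=(w_0,\dots,w_m)$. Put $\nu_j:=w_j\omega_j$ and $\nu:=(\nu_0/\cdots/\nu_m)$, and let $J_j$ be the matrix with $J_j\nu=\nu_j$. Starting from $X_0:=w_0^{-1}\sB_0J_0$, define
\begin{equation}\label{eq:kalman}
\begin{aligned}
F_j&:=\sA_jX_{j-1}+w_j^{-1}\sB_jJ_j,&\qquad Y_j&:=\sC_jX_{j-1}+w_j^{-1}\sD_jJ_j,\\
K_j&:=F_jY_j^\top(Y_jY_j^\top)^{-1},&U_j&:=(Y_jY_j^\top)^{-1/2}Y_j,\\
X_j&:=F_j-K_jY_j=F_j(I-U_j^\top U_j).
\end{aligned}
\end{equation}
The matrices $X_j$ and $U_j$ act only on $\nu_0,\dots,\nu_j$. In particular $X_{j-1}J_j^\top=0$, so that $Y_jY_j^\top\succeq w_j^{-2}\sD_j\sD_j^\top\succ0$. Hence all matrices in \eqref{eq:kalman} are well defined and continuous in $w$. The $K_j$ are the Kalman gains for the fictitious covariances $w_j^{-2}I$. With these gains, $\chi_j=X_j\nu$ and $\zeta_j=Y_j\nu$.

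We have the orthogonality relations
\begin{equation}\label{eq:orth}
U_jU_j^\top=I,\qquad U_jU_i^\top=0\ \ (i<j),\qquad X_jU_i^\top=0\ \ (i\le j).
\end{equation}
The first holds by definition. For the others, assume $X_{j-1}U_i^\top=0$ for all $i<j$. Since also $J_jU_i^\top=0$, we get $Y_jU_i^\top=0$ and $F_jU_i^\top=0$. The formulas for $U_j$ and $X_j$ then give \eqref{eq:orth} at step $j$.

Let $U$ be the block lower triangular matrix with blocks $U_{ij}:=U_iJ_j^\top$, $0\le i,j\le m$, where block row $0$ is empty. Let $|U|$ be the scalar matrix with entries $\|U_{ij}\|$, empty blocks counting as zero, and set
\[
M(w):=|U|^\top|U|.
\]

\begin{Lemma}\label{lem:cert}
If $M(w)w\le\lambda w$ componentwise for some $\lambda\ge0$, then the gains \eqref{eq:kalman} give $\chi_j\in(1+\lambda)\cX_j$ for every $j$, whenever $|\omega_i|\le1$ for all $i$.
\end{Lemma}

\begin{proof}
Fix $j$ and let $\nu':=\nu-\sum_{i\le j}U_i^\top U_i\nu$. By \eqref{eq:orth}, $X_j\nu'=X_j\nu$, and $Y_i\nu'=0$ for $i\le j$. Thus the sources $\omega_l':=\nu'_l/w_l$ produce the same $\chi_j$, and they produce $\zeta_1=\dots=\zeta_j=0$. Since $|\nu_r|\le w_r$ for all $r$,
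\[
|\nu_l'|\le w_l+\sum_{i}\|U_{il}\|\sum_r\|U_{ir}\|\,w_r=w_l+(M(w)w)_l\le(1+\lambda)w_l.
\]
So $|\omega_l'|\le1+\lambda$ for all $l$, which proves the claim.
\end{proof}

\subsection{Choice of the Weights}

The dimension $n$ enters through the next estimate.

\begin{Lemma}\label{lem:M}
For all positive weights, $\|M(w)\|\le(2n+1)^2$.
\end{Lemma}

\begin{proof}
The rows of $U$ are orthonormal by \eqref{eq:orth}, so $\|U\|\le1$. For $j\le s<i$, the recursion \eqref{eq:kalman} gives
\[
U_{ij}=\Big[(Y_iY_i^\top)^{-1/2}\sC_i(\sA_{i-1}-K_{i-1}\sC_{i-1})\cdots(\sA_{s+1}-K_{s+1}\sC_{s+1})\Big]\,\big[X_sJ_j^\top\big].
\]
The first factor does not depend on $j$. The second does not depend on $i$ and has $n$ rows. Hence $(U_{ij})_{i>s,\,j\le s}$ has rank at most $n$ for every $s$. Lemma~\ref{lem:abs} in \ref{app:lemma} shows that $|U|$ has norm at most $2n+1$.
\end{proof}

Lemma~\ref{lem:M} bounds $M(w)w$ in the Euclidean norm, while Lemma~\ref{lem:cert} asks for a bound on each component. A fixed point closes this gap.

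\begin{Theorem}\label{thm:finite}
Consider \eqref{eq:disc} with all $\sD_j$ of full row rank, and let $\theta\in(0,1)$. There are positive weights such that, with the gains \eqref{eq:kalman} and $|\omega_i|\le1$ for all $i$,
\[
\boxed{\chi_j\in\big(1+(2n+1)^2/\theta\big)\,\cX_j,\qquad0\le j\le m.}
\]
\end{Theorem}

\begin{proof}
Let $\eta:=(1-\theta)/\sqrt{m+1}$, and let $\mathbf 1$ be the vector of ones. The set
\[
\mathcal W:=\{w\in\R^{m+1}\mid|w|\le1,\ w_j\ge\eta\text{ for all }j\}
\]
is nonempty, compact and convex. The map
\[
\Psi(w):=\eta\mathbf 1+\theta(2n+1)^{-2}M(w)w
\]
is continuous on $\mathcal W$. Its components are at least $\eta$, because $M(w)$ has nonnegative entries. By Lemma~\ref{lem:M}, $|\Psi(w)|\le(1-\theta)+\theta=1$. So $\Psi$ maps $\mathcal W$ into itself and has a fixed point $w$ by Brouwer's theorem. At this point $M(w)w\le(2n+1)^2\theta^{-1}w$, and Lemma~\ref{lem:cert} applies.
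\end{proof}

\subsection{Example}

The obvious choice is to take equal weights, which uses the squared error bounds as covariances. This choice can destroy convergence. In the example of Section~\ref{sec:ex}, let $b_i=1/l$ if $i=4^l$ with $l\ge1$, and $b_i=1$ otherwise. Then $\rho(t^+)\to0$. Let $e_0=0$, and let each measured coefficient of $\delta_{t_{2i}}$ be off by $+b_i$. With equal weights, the error in $x_3$ after $i$ impulses has modulus
\[
\frac{\sum_{l\le i}b_l^{-1}}{1+\sum_{l\le i}b_l^{-2}}=\frac{i+O(\log^2i)}{i+O(\log^3i)},
\]
which tends to $1$.

\section{Design of State Estimators}\label{sec:design}

We now return to system \eqref{eq:sys} and equip the system copy with the resets
\begin{equation}\label{eq:reset}
\boxed{\xi_k=L_k\widehat z_k,\qquad k\ge1.}
\end{equation}

\subsection{Error Bound and Convergence}

\begin{Theorem}\label{thm:main}
Consider the switched DAE \eqref{eq:sys} with regular modes, a given switching signal with $t_k\to\infty$, a disturbance matrix $G$ as in Section~\ref{sec:prelim}, and arbitrary bounds $\beta_k^\diff,\beta_k^\imp>0$. Let $\kappa:=(2n+1)^2+1$. There are gains $L_k$, depending only on these data, such that the observer with resets \eqref{eq:reset} has the following properties for every input $u$.
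\begin{enumerate}
\item[(a)] If $\|\omega\|_\infty\le\gamma$, then for all $t>t_0$ and $k\ge1$,
\[
\boxed{e(t^\pm)\in\kappa\gamma\,\cS(t^\pm),\qquad e(t_k^-)-\xi_k\in\kappa\gamma\,\cQ_k.}
\]
In particular, at every $t^+$ and in every seminorm, the worst-case error over admissible perturbations is at most $\kappa$ times that of any estimator.
\item[(b)] The following are equivalent: (i) a convergent estimator exists; (ii) $\rho(t^+)\to0$; (iii) $\widehat x(t^+)-x(t^+)\to0$ for every perturbation of finite size.
\item[(c)] Let $\epsilon_k\ge0$ satisfy $2\kappa\epsilon_k\rho(t_k^-)\le\min\{\beta_k^\diff,\beta_k^\imp\}$. If $|e_0|\le\gamma$, $|d|\le\gamma$ and
\begin{equation}\label{eq:mixed}
|\widehat z_k^\bullet-z_k^\bullet|\le\gamma\beta_k^\bullet+\epsilon_k|e(t_k^-)|,\qquad k\ge1,\ \bullet\in\{\diff,\imp\},
\end{equation}
then $e(t^\pm)\in2\kappa\gamma\,\cS(t^\pm)$ for all $t>t_0$.
\end{enumerate}
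\end{Theorem}

\begin{proof}
By linearity it suffices to prove (a) for $\gamma=1$.

\emph{Step 1: finitely many switches.} Fix an integer $h\ge2$. Divide each switching interval into $2^h$ equal cells, and consider only disturbances that are constant on each cell. We write the error dynamics up to $t_h$ in the form \eqref{eq:disc}. Let $\sB_0$ be the orthogonal projector onto $\fC_0$. For $k=1,\dots,h$, use the following steps in order.
\begin{itemize}
\item Each cell $(a,b)$ of $(t_{k-1},t_k)$ gives a step without measurement. Its source is the value of $d$ on the cell, and
\[
\sA=\me^{A_{k-1}^\diff(b-a)}\Pi_{k-1},\qquad\sB=-\int_a^b\me^{A_{k-1}^\diff(b-s)}G(s)\,\mathrm ds.
\]
\item Each of $\bullet=\diff$ and then $\bullet=\imp$ gives a step with source $v_k^\bullet$ and $(\sA,\sB,\sC,\sD)=(I,0,H_k^\bullet,\beta_k^\bullet I)$.
\end{itemize}
Take the gains of Theorem~\ref{thm:finite} with $\theta=1-1/h$, and let $K',K''$ be those of the two measurement steps at $t_k$. The residuals of these steps are $\widehat z_k^\diff$ and $\widehat z_k^\imp-H_k^\imp K'\widehat z_k^\diff$. Together they subtract $\xi_k=L_k^h\widehat z_k$ from $e(t_k^-)$, where
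\[
L_k^h:=\big[\,(I-K''H_k^\imp)K',\ \ K''\,\big].
\]
So the recursion reproduces \eqref{eq:err} with resets of the form \eqref{eq:reset}. Sources of norm at most one with zero residuals up to these steps define an admissible perturbation hidden up to $t_k$. Hence the set $\cX_j$ after these steps lies in $\cQ_k$. With $\kappa_h:=1+(2n+1)^2h/(h-1)$, we obtain
\begin{equation}\label{eq:stage}
e(t_k^-)-\xi_k\in\kappa_h\cQ_k,\qquad1\le k\le h,
\end{equation}
for all admissible perturbations whose disturbance is constant on the cells.

\emph{Step 2: passage to the limit.} Apply \eqref{eq:stage} to perturbations in which only $v_k^\diff$ and $v_k^\imp$ are nonzero. Then $e(t_k^-)=0$, and so
\[
L_k^h\big(\beta_k^\diff v_k^\diff/\beta_k^\imp v_k^\imp\big)\in\kappa_2\cQ_k\qquad\text{whenever }|v_k^\diff|,|v_k^\imp|\le1.
\]
The set $\cQ_k$ is compact and both bounds are positive. Therefore $(L_k^h)_{h}$ is bounded for each $k$. Along a diagonal subsequence, $L_k^h$ converges to some $L_k$ for every $k$.

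For a fixed perturbation, $e(t_k^-)-\xi_k$ depends continuously on the first $k$ gains. The cell partitions are nested, $\kappa_h\to\kappa$, and $\cQ_k$ is closed. With the gains $L_k$ we therefore have
\begin{equation}\label{eq:limit}
e(t_k^-)-\xi_k\in\kappa\cQ_k,\qquad k\ge1,
\end{equation}
for every admissible perturbation whose disturbance is constant on the cells of one of the partitions. A general admissible $d$ is the almost everywhere limit of its cell averages, which are again bounded by one. Dominated convergence extends \eqref{eq:limit} to all admissible perturbations.

\emph{Step 3: all times.} Applying $\Pi_k$ to \eqref{eq:limit} gives $e(t_k^+)\in\kappa\cS(t_k^+)$, and this also holds for $k=0$. For $t\in(t_k,t_{k+1}]$, it follows from $\cR_k(t)\subseteq\kappa\cR_k(t)$ that
\[
e(t^-)\in\kappa\,\me^{A_k^\diff(t-t_k)}\cS(t_k^+)+\cR_k(t)\subseteq\kappa\cS(t^-).
\]
Together with Theorem~\ref{thm:lower}(a), this proves (a).

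\emph{Step 4: parts (b) and (c).} In (b), (i) implies (ii) by Theorem~\ref{thm:lower}(b), (ii) implies (iii) by (a), and (iii) trivially implies (i).

For (c), define $v_k^\bullet$ by \eqref{eq:noise}. We show by induction that $|v_k^\bullet|\le2\gamma$. Suppose that this holds for all indices below $k$. The value $e(t_k^-)$ does not depend on the $v_j^\bullet$ with $j\ge k$, so (a) gives $|e(t_k^-)|\le2\kappa\gamma\rho(t_k^-)$. By \eqref{eq:mixed},
\[
\beta_k^\bullet|v_k^\bullet|\le\gamma\beta_k^\bullet+2\kappa\gamma\epsilon_k\rho(t_k^-)\le2\gamma\beta_k^\bullet.
\]
Thus $\|\omega\|_\infty\le2\gamma$, and (c) follows from (a).
\end{proof}

\subsection{Determinable and Detectable Systems}

The convergence statement of \citep[Theorem~3]{TT17} now follows, for the resets \eqref{eq:reset}, under a weaker hypothesis and for a larger class of errors.

\begin{Corollary}\label{cor:det}
Assume (A-2), which is implied by (A-1). Then there are positive numbers $g_k,\beta_k^\bullet,\epsilon_k$ and gains $L_k$ such that, with $G=g_k\Pi_k$ on $(t_k,t_{k+1})$,
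\[
\lim_{t\to\infty}|\widehat x(t^+)-x(t^+)|=0
\]
for every input and every initial error, provided that $|d|\le\gamma$ and \eqref{eq:mixed} hold for some $\gamma$. Moreover, there are $\varepsilon_k>0$ such that $d=0$ and \eqref{eq:EP} imply $|e(t^+)|\le2\kappa\rho(t^+)|e_0|\to0$.
\end{Corollary}

\begin{proof}
Take $g_k,\beta_k^\bullet$ from Proposition~\ref{prop:det}, and take the gains and positive $\epsilon_k$ from Theorem~\ref{thm:main}. Part (c), with $\gamma$ increased to $\max\{\gamma,|e_0|\}$, gives the first claim. For $d=0$, both errors in \eqref{eq:EP} are at most $\varepsilon_kc_k|e(t_k^-)|$, where $c_k:=\max\{\|\me^{-A_{k-1}^\diff\tau_{k-1}}\|,\|H_k^\imp\|\}$. Choose $\varepsilon_k:=\epsilon_k/c_k$ and apply (c) with $\gamma=|e_0|$.
\end{proof}

\begin{Remark}[Impulsive part]
By Theorem~\ref{thm:main}(a), for admissible perturbations the coefficient of $\delta_{t_k}^{(i)}$ in $\widehat x[t_k]-x[t_k]$ lies in $\kappa(E_k^\imp)^{i+1}\cQ_k$. Every element of $(E_k^\imp)^{i+1}\cQ_k$ occurs as this coefficient of $e^\circ[t_k]$ for an admissible perturbation hidden up to $t_k$. By the argument for Theorem~\ref{thm:lower}(a), the Dirac impulses of the state are also estimated within the factor $\kappa$ of the optimum.
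\end{Remark}

\begin{Remark}[Dependence on the switching signal]
In \citep{TT17} the tolerances depend on the future of $\sigma$, but the correction maps do not. Here the gains may depend on the future of $\sigma$ and of the bounds, and we give no efficient algorithm for them. For the recursion \eqref{eq:disc} the design is a finite-dimensional search: by Lemma~\ref{lem:cert}, any weights $w$ guarantee the computable factor $1+\max_j(M(w)w)_j/w_j$.
\end{Remark}

\section{A Lower Bound on the Factor}\label{sec:limit}

The factor $\kappa$ cannot be replaced by an absolute constant, even if all past data are stored. The following example uses the trace argument familiar from projection constants of Euclidean spaces.

\begin{Proposition}
For every $n$ there are a switched ODE of dimension $n$, bounds $\beta_k^\bullet$ and a time $t$ with $\rho(t^+)>0$ such that every estimate of $e^\circ(t^+)$ that is linear in the data has worst-case Euclidean error at least $\frac14\sqrt n\,\rho(t^+)$.
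\end{Proposition}

\begin{proof}
Choose unit vectors $a_1,\dots,a_m\in\R^n$ with $\max_k|a_k^\top x|\ge|x|/2$ for all $x$. Let $\dot x=0$ and $y=a_k^\top x$ on $[t_{k-1},t_k)$. Let $G=0$, and let all bounds equal $\beta:=1/(8\sqrt n)$. Then $0<\rho(t_m^+)\le2\beta$.

The impulsive data consist only of measurement errors, which we set to zero. The error of a linear estimate at $t_m^+$ is then
\[
\Big(I-\sum_k\ell_ka_k^\top\Big)e_0-\beta\sum_k\ell_kv_k^\diff
\]
for some $\ell_k\in\R^n$. Let its worst-case norm be $\lambda\rho(t_m^+)$; we may assume $\lambda\le\sqrt n$. Taking all $v_k^\diff=0$ gives $\|I-\sum_k\ell_ka_k^\top\|\le2\lambda\beta\le\frac14$. Taking traces yields $\sum_k|\ell_k|\ge\frac34n$. Taking $e_0=0$ gives $\sum_k|q^\top\ell_k|\le2\lambda$ for every unit vector $q$. The mean of $|q^\top\ell|$ over the unit sphere is at least $|\ell|\sqrt{2/(\pi n)}$. Hence $2\lambda\ge\frac34\sqrt{2n/\pi}$, which implies $\lambda\ge\sqrt n/4$.
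\end{proof}

\section{Conclusions}

For a regular switched DAE with known switching signal and prescribed error bounds, a system copy with resets $\xi_k=L_k\widehat z_k$ comes within the factor $(2n+1)^2+1$ of every estimator that uses the same local estimates. A convergent estimator exists exactly when the sets \eqref{eq:sets} shrink to the origin. Detectability on half-lines is the exact condition under which this happens for some positive error bounds and some disturbance acting on the whole consistency space.

The best possible factor lies between $\sqrt n/4$ and $(2n+1)^2+1$, and we have not determined its order. We also do not know whether a factor depending only on $n$ can be achieved with gains computed from the past of the switching signal.

\appendix

\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $x=e^\circ(t^+;\omega)$, where $\omega$ is admissible and hidden up to $t$. The perturbations $\omega$ and $-\omega$ give the same data, hence the same estimate $a$ of $e^\circ(t^+)$. Since $2p(x)\le p(a-x)+p(a+x)$, one of the two errors has seminorm at least $p(x)$.

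(b) We use a gliding hump argument. Suppose that the estimator is convergent and that $\rho(s_j^+)\ge3c>0$ for a sequence $s_j\to\infty$. Let $r_k\in\cR_k(t_{k+1})$ denote the contribution to $e^\circ(t_{k+1}^-)$ of the disturbance on $(t_k,t_{k+1})$. The data, and the values of $e^\circ$ from $t_{k+1}^-$ on, depend on this piece of the disturbance only through $r_k$.

\emph{Removing a limit.} Choose admissible $\omega^j$, hidden up to $s_j$, with $|e^\circ(s_j^+;\omega^j)|\ge3c$. Along a subsequence, the vectors $e_0$, $v_k^\bullet$ and $r_k$ of $\omega^j$ converge for every $k$. By compactness of $\cR_k(t_{k+1})$, the limits belong to an admissible perturbation $\omega^\infty$, which is hidden at all times. The estimator converges for both $\omega^\infty$ and $-\omega^\infty$, and these have the same data. Hence $e^\circ(t^+;\omega^\infty)\to0$.

Let $\vartheta^j$ equal $(\omega^j-\omega^\infty)/2$ up to time $s_j$, and zero afterwards. It is admissible and hidden up to $s_j$, and $|e^\circ(s_j^+;\vartheta^j)|\ge c$ for large $j$. For each fixed $k$, its vectors $e_0$, $v_k^\bullet$ and $r_k$ tend to zero as $j\to\infty$.

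\emph{Separating the perturbations.} The convex symmetric set $\cR_k(t_{k+1})$ is a neighborhood of the origin in its span. So a small $r_k$ in this set is produced by a uniformly small disturbance. Fix an index $q$ and $\eta>0$. For all large $j$ we have $s_j>t_q$, and we can change the disturbance of $\vartheta^j$ on $(t_0,t_q)$, keeping $r_0,\dots,r_{q-1}$, so that the part of $\vartheta^j$ up to time $t_q$ has size at most $\eta$. This affects neither the data nor $e^\circ(s_j^+;\vartheta^j)$.

Selecting a subsequence recursively and renumbering, we can thus arrange that $s_1<s_2<\dots$ and that, for $j\ge2$, the part of $\vartheta^j$ up to time $s_{j-1}$ has size at most $2^{-j}$ and
\[
|e^\circ(s_i^+;\vartheta^j)|\le2^{-j}c\qquad\text{for all }i<j.
\]

\emph{Choosing signs.} For any signs, $\omega:=\frac12\sum_j\pm\vartheta^j$ is admissible, because at each time at most one of the $\vartheta^j$ exceeds the bound $2^{-j}$. The terms with index at least $j$ are hidden up to $s_j$. So the estimate at $s_j^+$ depends only on the first $j-1$ signs. Given these, choose the $j$-th sign so that the contribution of the first $j$ terms to $e^\circ(s_j^+;\omega)$ has distance at least $c/2$ from that estimate. The remaining terms contribute at most $\frac12\sum_{i>j}2^{-i}c\le c/4$. The error is therefore at least $c/4$ at every $s_j^+$, which contradicts convergence.
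\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
\emph{If.} Let $e$ be a solution of the homogeneous system on $(t_q,\infty)$ with zero output. Let $\omega$ be zero except for $d=-\alpha e$ on $(t_q,t_{q+1})$, with $\alpha>0$ so small that $\omega$ is admissible. From $t_{q+1}^-$ on, $e^\circ(\cdot\,;\omega)=\alpha g_q\tau_q\,e$. Thus $\omega$ is hidden at all times, and $\alpha g_q\tau_q|e(t^+)|\le\rho(t^+)\to0$.

\emph{Only if.} We choose $\eta_1,\eta_2,\ldots\in(0,1]$ recursively and put $g_{k-1}=\beta_k^\diff=\beta_k^\imp=\eta_k$. Let $\cS^{[i]}$ and $\rho^{[i]}$ be obtained from \eqref{eq:sets} by using $\eta_1,\dots,\eta_i$ and replacing all later $\eta_k$ by zero.

First, $\rho^{[i]}(t^+)\to0$ for every $i\ge0$ and all values of $\eta_1,\dots,\eta_i$. Indeed, for $t>t_i$ the elements of $\cS^{[i]}(t^+)$ are values of homogeneous solutions which start in the compact set $\cS^{[i]}(t_i^+)$ and have zero output on $(t_i,t_k]$ for all $t_k\le t$. The subspaces of initial values in $\fC_i$ with zero output on $(t_i,t_k]$ decrease with $k$, so they are eventually constant. Solutions starting in the final subspace have zero output forever. By (A-2) they tend to zero, and by finite dimension they do so uniformly on bounded sets of initial values.

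Now fix $\eta_1,\dots,\eta_{i-1}$ and let $\eta_i\downarrow0$. The operations in \eqref{eq:sets} commute with decreasing intersections of compact sets. Hence each $\cS^{[i]}(t_k^+)$ decreases to $\cS^{[i-1]}(t_k^+)$, and so converges to it in the Hausdorff metric. Also, the radius of $\cR_{i-1}(t)$ tends to zero uniformly in $t$. Thus $\rho^{[i]}\to\rho^{[i-1]}$ uniformly on bounded time intervals. The difference $\rho^{[i]}-\rho^{[i-1]}$ is nonnegative and bounded by the function $\rho^{[i]}$ for $\eta_i=1$, which vanishes at infinity. So the convergence is uniform on $[t_0,\infty)$, and we can choose $\eta_i>0$ with
\[
\sup_t\big(\rho^{[i]}(t^+)-\rho^{[i-1]}(t^+)\big)\le2^{-i}.
\]
Since $\rho^{[i]}(t^+)=\rho(t^+)$ for $t\le t_i$, the function $\rho$ is the uniform limit of the $\rho^{[i]}$. It therefore tends to zero.
\end{proof}

\section{A Lemma Used in the Derivation}\label{app:lemma}

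\begin{Lemma}\label{lem:abs}
Let $U=(U_{ij})_{0\le i,j\le m}$ be block lower triangular with $\|U\|\le1$. Suppose that $(U_{ij})_{i>s,\,j\le s}$ has rank at most $n$ for every $s$. Then the scalar matrix $|U|=(\|U_{ij}\|)$ has norm at most $2n+1$.
\end{Lemma}

\begin{proof}
The diagonal part of $|U|$ has norm at most one. It remains to prove
\begin{equation}\label{eq:bil}
\sum_{i>j}a_ib_j\|U_{ij}\|\le2n
\end{equation}
for unit vectors $a,b$ with nonnegative entries. By continuity we may assume that the entries are positive.

Partition $[0,1)$ into consecutive half-open intervals of lengths $a_0^2,\dots,a_m^2$, and let $i(p)$ be the index of the interval containing $p$. Define $j(q)$ in the same way from $b_0^2,\dots,b_m^2$. For $(p,q)\in[0,1)^2$ with $i(p)>j(q)$, let
\[
f(p,q):=\frac{\|U_{i(p)j(q)}\|}{a_{i(p)}\,b_{j(q)}},
\]
and let $f:=0$ elsewhere in the plane. The rectangle belonging to $(i,j)$ has area $a_i^2b_j^2$. So the left side of \eqref{eq:bil} equals
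\[
\iint f(p,q)\,\mathrm dp\,\mathrm dq=\int_0^2\Big(\int f(p,c-p)\,\mathrm dp\Big)\mathrm dc.
\]
It suffices to bound the inner integral by $n$.

Fix $c$, and let $P$ be the set of all $p$ with $p,c-p\in[0,1)$ and $i(p)>j(c-p)$. We may assume that $P$ is nonempty. As $p$ increases, $i(p)$ does not decrease and $j(c-p)$ does not increase. Let $(i_0,s)$ be the first of the finitely many index pairs that occur on $P$. Then
\[
i(p)\ge i_0>s\ge j(c-p)\qquad\text{for all }p\in P.
\]
All blocks that occur on $P$ thus belong to the single submatrix $(U_{ij})_{i>s,\,j\le s}$. It has rank at most $n$ and norm at most one. Its singular value decomposition gives a factorization $U_{ij}=O_iR_j$ with
\[
\sum_{i>s}\|O_i\|_F^2\le n,\qquad\sum_{j\le s}\|R_j\|_F^2\le n.
\]
By the Cauchy--Schwarz inequality,
\[
\int f(p,c-p)\,\mathrm dp\le
\Big(\int_P\frac{\|O_{i(p)}\|_F^2}{a_{i(p)}^2}\,\mathrm dp\Big)^{1/2}
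\Big(\int_P\frac{\|R_{j(c-p)}\|_F^2}{b_{j(c-p)}^2}\,\mathrm dp\Big)^{1/2}\le n,
\]
because $i(p)=i$ on a set of length at most $a_i^2$, and $j(c-p)=j$ on a set of length at most $b_j^2$.
\end{proof}

\end{document}
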